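# Online Learning for All Costs with the Optimal Number of Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The right misclassification costs for an imbalanced data stream are rarely known in advance. A popular remedy is to run one online learner for every cost vector on a grid. With $m$ classes and target average regret $\varepsilon$, the grid needs about $\varepsilon^{-(m-1)}$ learners. We show that the square root of this number suffices, up to logarithmic factors, in one pass over an adversarial stream, and that it is necessary. More precisely, we determine the minimax regret of online convex learning for all cost vectors at once. With $K$ gradient evaluations in each of $T$ rounds, in high dimension it is

$$\widetilde\Theta\Big(\sqrt T+T^{\frac{m+1}{m+3}}K^{-\frac{2}{m+3}}\Big).$$

For two classes, one gradient per round therefore gives regret $\widetilde\Theta(T^{3/5})$, and about $T^{1/4}$ gradients per round make all costs as easy as a single cost. For two classes we also give a simple deterministic algorithm with $O(K)$ learners whose discretization error is $O(1/K^2)$, whereas every fixed grid has error $\Omega(1/K)$. Matching memory lower bounds hold, already for the hinge loss.

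## Introduction

In fraud detection, click prediction and fault monitoring, examples arrive one at a time and the interesting classes are rare. Cost-sensitive online learning handles the imbalance by weighting the losses of the classes differently. The difficulty is to choose the weights. For the F-measure, the best weights depend on the best attainable F-measure (Puthiya Parambath, Usunier, and Grandvalet 2014), which is unknown until the data have gone by.

Yan et al. (2017) proposed to postpone the choice. Their online multiple cost-sensitive learning (OMCSL) framework runs $K$ copies of online gradient descent, with evenly spaced costs, and selects among them. Their guarantee has a discretization term of order $1/K$ and a learning term of order $1/\sqrt T$. Balancing the two takes $\sqrt T$ models, each of which is stored and updated on every example. With $m$ classes, the same construction takes $T^{(m-1)/2}$ models.

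This raises a basic question: *what is the true price of being ready for every cost?* Offline, one can inspect the whole objective and place the costs where the trade-off between the classes bends. On a stream, that trade-off is revealed gradually and can be changed by an adversary. A learner added late cannot revisit earlier examples. Moreover, the cumulative losses of separate online learners need not lie on any convex curve.

We answer the question for every fixed number of classes, with a framework that we call adaptive cost splitting (ACS). It rests on two ideas.

1. The predictors for different costs treat *one another* as experts. Their cumulative loss is then a nearly concave function of the cost on every time interval.
2. New learners are started only where this function has accumulated curvature. Accumulated curvature can hardly be undone, and its total amount is bounded, so few learners are ever started.

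**Table 1:** Rates up to constants and logarithmic factors. In the last row, the grid updates one randomly chosen learner per round.

| Quantity | Fixed grid | ACS (optimal) |
|---|---|---|
| Models for average regret $\varepsilon$, two classes | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Models for average regret $\varepsilon$, $m$ classes | $\varepsilon^{-(m-1)}$ | $\varepsilon^{-(m-1)/2}$ |
| Gradients per round for regret $\sqrt T$ | $T^{(m-1)/2}$ | $T^{(m-1)/4}$ |
| Regret with one gradient per round, two classes | $T^{2/3}$ | $T^{3/5}$ |

The results hold for arbitrary convex Lipschitz objectives, so they also give the complexity of learning an entire Pareto front online.

We first review related work and define the problem. We then present ACS for two classes and apply it to the F-measure. The next two sections treat many classes and the lower bounds. All proofs are in the appendices.

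## Related Work

Cost-sensitive online classification usually takes the costs as given (Crammer et al. 2006; Wang, Zhao, and Hoi 2012). Another approach tunes the costs for one prescribed measure on i.i.d. data, given an estimator of the class probabilities (Busa-Fekete et al. 2015; Kotłowski et al. 2024). Online learning with several objectives has likewise aimed at one trade-off, specified by constraints (Mahdavi, Yang, and Jin 2012; Blum and Shao 2020). The closest work to ours is OMCSL. To our knowledge, its grid was the best available method for serving all costs on arbitrary convex streams.

Omniprediction serves many losses with one probability forecast (Okoroafor, Kleinberg, and Kim 2025; Hu, Tian, and Yang 2026). Its general algorithms need an online learner for a class obtained by composing losses with hypotheses, and they do not return models from the original class. We use only gradients and return a model for every cost.

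The exponent $(m-1)/2$ is classical in the offline approximation of convex bodies (Dudley 1974; Bronshtein and Ivanov 1975). For one parameter it appears in the sandwich algorithm (Rote 1992) and in approximate solution paths (Giesen et al. 2012; Mairal and Yu 2012). Bach, Heckerman, and Horvitz (2006) trace the path of classifiers over all cost asymmetries. These methods revisit a fixed objective. We show that the exponent survives when the objective is adversarial and is seen once.

Several of our tools are borrowed. Coupling regret minimizers through a Markov chain follows Blum and Mansour (2007). Regret on all intervals comes from Herbster and Warmuth (1998) and Zinkevich (2003), and evaluating a random subset of experts from Seldin et al. (2014). Our sections are a functional version of Macbeath regions, which, like the Mahler volume, are established tools for polytope approximation (Bárány and Larman 1988; Arya, da Fonseca, and Mount 2012, 2017). Our volume estimate uses the change of variables of Minty (1962). The query lower bound combines copies of the hard function of Nemirovski and Yudin (1983) and counts revealed signs as Braun, Guzmán, and Pokutta (2017) do.

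## Online Learning for All Costs

Let $\mathcal W$ be a closed convex subset of the unit ball of $\mathbb R^d$ that contains $0$. Let $\Delta$ be the probability simplex in $\mathbb R^m$, with $m\ge2$. Its points are the cost vectors. The horizon $T\ge2$ is known, and round $t$ proceeds as follows.

1. The learner commits to a rule that assigns a model $w_t(c)\in\mathcal W$ to every $c\in\Delta$.
2. The adversary, knowing the rule and the past, picks $\ell_t=(\ell_t^1,\dots,\ell_t^m)$. Each $\ell^i_t:\mathcal W\to[0,1]$ is convex and has a designated subgradient of norm at most $1$ at every point.
3. The learner makes queries. A *query* at a point returns the $m$ values and the $m$ subgradients there.

The regret at cost $c$ is

$$R_T(c)=\sum_{t=1}^T c\cdot\ell_t(w_t(c))-\min_{w\in\mathcal W}\sum_{t=1}^T c\cdot\ell_t(w),$$

and the goal is to control $\sup_cR_T(c)$. In classification, $\ell_t^i$ is the loss on the $t$-th example if its class is $i$, and zero otherwise.

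For two classes we identify a cost with $c\in[0,1]$ and write $\ell_t(w;c)=c\,\ell_t^+(w)+(1-c)\,\ell_t^-(w)$.

We use the standard bound for projected online gradient descent (OGD) with constant step $\eta$ on a convex set of diameter $D_0$ (Zinkevich 2003). For all gradients $g_t$, every time interval $I$ and every comparator $w$, the iterates $u_t$ satisfy

$$\sum_{t\in I}g_t\cdot(u_t-w)\le \frac{D_0^2}{2\eta}+\frac\eta2\sum_{t\in I}\|g_t\|^2. \tag{1}$$

The first proposition shows that the $1/K$ error of a grid is real.

**Proposition 1.** *Let $m=2$ and let $\mathcal W$ be the unit disk. Fix any $K$ costs and run OGD from $0$ for each, with any positive step sizes. There are a loss sequence and a cost $c_*$ at which every rule that plays convex combinations of these iterates has $R_T(c_*)\ge T/(32K)$.*

## ACS for Two Classes

ACS maintains a finite set of costs, called *nodes*. The intervals between consecutive nodes are *cells*. Each node $a$ has a base model $u^a$, trained by OGD at cost $a$. It also has a *selector* $\pi^a=(\pi^a_{\rm L},\pi^a_0,\pi^a_{\rm R})$, which lies in the set $\Pi$ of probability vectors with $\pi_0\ge1/T$.

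The selector mixes the node's base model with the *outputs* of its neighbors $a^-$ and $a^+$:

$$w^a=\pi^a_{\rm L}\,w^{a^-}+\pi^a_0\,u^a+\pi^a_{\rm R}\,w^{a^+}. \tag{2}$$

At the two end nodes, $u^a$ replaces the output of the missing neighbor. The system is tridiagonal and strictly diagonally dominant. Its solution is $w^a=\mathbb E[u^X]$, where $X$ is the stopping node of a random walk from $a$ that moves left, stops or moves right as the selectors prescribe.

In round $t$, put $r_t^a(c)=\mathbb E[\ell_t(u_t^X;c)]$. This is an affine function of $c$, with slope $\delta_t^a\in[-1,1]$. It is computed from the same system, with losses in place of models. Jensen's inequality gives $\ell_t(w_t^a;c)\le r_t^a(c)$.

**Algorithm 1: ACS for two classes**

1. **Input:** $K$ and $T$. Set $\rho=4\sqrt T$.
2. Create nodes $0,1/K,\dots,1$. A new node has base model $0$ and any selector in $\Pi$. A new cell $J$ has counter $Z_J=0$.
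3. **For** $t=1,\dots,T$:
   - Solve (2). For $c$ in the cell $[a,b)$, play $w_t(c)=w^a_t$. The last cell includes $1$.
   - Query every base model and compute the functions $r_t^a$.
   - Update each $u^a$ by OGD on $\ell_t(\cdot\,;a)$ with step $2/\sqrt T$.
   - Update each $\pi^a$ by OGD on $\Pi$ with step $\sqrt{2/(3T)}$ and loss vector $\big(r_t^{a^-}(a),\ \ell_t(u_t^a;a),\ r_t^{a^+}(a)\big)$. A missing neighbor receives the middle entry.
   - For each cell $J$ with ends $a<b$, add $\delta_t^a-\delta_t^b$ to $Z_J$. If $Z_J\ge T/K+8\rho/|J|$, split $J$ by creating a node at its midpoint.

### A Theoretical Justification

Because neighbors compete with each other, no counter can become very negative.

**Proposition 2.** *Let $J$ be a cell with ends $a<b$, and let all sums run over the rounds in which $J$ is a cell. Then*

$$\sum r_t^a(a)\le\sum r_t^b(a)+\rho,\qquad \sum r_t^b(b)\le\sum r_t^a(b)+\rho,$$

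*and the final counter satisfies $Z_J\ge-2\rho/|J|$. Moreover, $\sum r_t^e(e)\le\sum\ell_t(w;e)+\frac32\rho$ for $e\in\{a,b\}$ and all $w\in\mathcal W$.*

The increments of the counters telescope across the cells, so the counters sum to at most $2T$. Each split uses up $T/K$ of this budget. This leads to our first main result.

**Theorem 1.** *Let $1\le K\le T^{1/4}$ be an integer. On every loss sequence, Algorithm 1 creates at most $11K+1$ nodes, and*

$$\sup_{c\in[0,1]}R_T(c)\le\frac{2T}{K^2}+45\sqrt T\log_2T .$$

*It stores $O(Kd)$ numbers. Each round takes $O(K)$ queries and projections, and $O(Kd)$ further arithmetic operations.*

**Remark:** ACS uses the resources of OMCSL with $O(K)$ learners and has the accuracy of a grid of order $K^2$. It reaches regret $\widetilde O(\sqrt T)$ with $O(T^{1/4})$ learners. By Proposition 1, a fixed grid needs $\widetilde\Omega(\sqrt T)$.

## ACS for F-measure

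Low regret at every cost means that the learner covers every trade-off available to a fixed model.

**Proposition 3.** *Suppose that $\sup_cR_T(c)\le R$ and that, as in our algorithms, only finitely many sequences $(w_t(c))_{t\le T}$ are distinct. For every $w\in\mathcal W$ there is a distribution $\nu$ on costs such that*

$$\mathbb E_{c\sim\nu}\sum_t\ell_t^i(w_t(c))\le\sum_t\ell_t^i(w)+R\qquad\text{for every class } i.$$

The distribution $\nu$ is chosen in hindsight. Thus a monotone Lipschitz measure of the class-wise losses need not be specified until the stream has ended.

We now turn to the F-measure. Let $(x_t,y_t)$ be i.i.d., with $\|x_t\|\le1$, $y_t\in\{\pm1\}$ and $P_1=\Pr(y=1)>0$. Let $F_*$ be the best population F-measure over all classifiers, and put $c_*=1-F_*/2$. Consider the hinge risk that weights positives by $c_*$ and negatives by $1-c_*$. Let $A$ be its minimum over linear scores of norm at most $D$, minus its infimum over all measurable scores.

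Run Algorithm 1 on the unit ball, with scores $D\,w\cdot x$ and hinge losses divided by $1+D$. Each cell keeps the sum of the models played for its costs and passes it on to its children. At the end, each cell outputs the sign of its averaged score.

**Theorem 2.** *Let $K\le T^{1/4}$. With probability at least $1-\delta$, one of the at most $11K$ output classifiers $\hat h$ satisfies*

$$F(\hat h)\ge F_*-\frac2{P_1}\left[A+(1+D)\left(\frac2{K^2}+\frac{45\log_2T+\sqrt{2\ln(1/\delta)}}{\sqrt T}\right)\right].$$

**Remark:** Theorem 1 of Yan et al. (2017) has a term of order $1/K$ in place of $1/K^2$. We display the approximation error $A$ because calibration of the hinge loss (Scott 2012) compares with all measurable scores.

## ACS for Many Classes

With more classes there is no telescoping sum. Splitting into cubes is also wasteful, since a crease along a hyperplane can require $\varepsilon^{-(m-2)}$ small cubes. We therefore let the cells adapt their shape. We also allow any budget of $K\ge1$ queries per round.

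From now on $k=m-1$, and $C,C_0,C_1$ denote positive constants that depend only on $m$. The value of $C$ may change between occurrences. Let $H=\{h\in\mathbb R^m:\sum_ih_i=0\}$ and $\Delta^\varepsilon=\{c\in\Delta:\min_ic_i\ge\varepsilon\}$. Volumes are $k$-dimensional. Fix $\varepsilon$ with

$$C_0\left(\sqrt{\frac{\ln T}T}+\Big(\frac{\ln T}{KT}\Big)^{\frac2{k+4}}\right)\le\varepsilon\le\frac1{2m}, \tag{3}$$

and set

$$M=\lceil C_1\varepsilon^{-k/2}\rceil,\quad q=\min\{1,K/M\},\quad\rho=\varepsilon T,\quad\theta=12\rho,\quad\lambda=\frac1{2k(8k)^k}.$$

The algorithm has three components.

**Base models.** There are $M$ slots, with models $u^1,\dots,u^M$ that start at $0$. In each round we query a uniformly random set of $\min\{K,M\}$ slots. Let $\chi_t^j$ be $1/q$ if slot $j$ is queried, and $0$ otherwise. A slot stays at $0$ until it is assigned a permanent cost $c_j$. From then on it runs OGD on $\chi_t^j\,c_j\cdot\ell_t$ with step $\sqrt{q/T}$.

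**Selectors.** Let $\mathcal G\subset\Delta$ be an $\varepsilon$-net in $\ell_1$ of size at most $C\varepsilon^{-k}$, and let $[c]$ be a net point nearest to $c$. Net points hold no models. Each $g\in\mathcal G$ holds a distribution $P_t(g,\cdot)$ on the *experts* $\mathcal X=\mathcal G\cup\{1,\dots,M\}$.

These distributions define a Markov chain in which the slots are absorbing. Let $p_t(e)_j$ be the probability that the chain started at $e$ is absorbed in slot $j$. Put

$$v_t(e)=\sum_jp_t(e)_j\,\ell_t(u_t^j),\qquad \hat v_t(e)=\sum_jp_t(e)_j\,\chi_t^j\,\ell_t(u_t^j),\qquad V_I(e)=\sum_{t\in I}\hat v_t(e).$$

Each $P_t(g,\cdot)$ starts uniform. After round $t$, we multiply its entry $e$ by $\exp(-\eta\,g\cdot\hat v_t(e))$, where $\eta=\sqrt{q\ln T/T}$. We then normalize and mix in the uniform distribution with weight $1/T$.

For $c\in\Delta^\varepsilon$ we play $w_t(c)=\sum_jp_t([c])_j\,u_t^j$. Any other cost $c$ uses the model of $(1-m\varepsilon)c+\varepsilon\mathbf 1$.

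**Cells.** Define the convex function $\Phi_t(c)=-\min_{g\in\mathcal G}c\cdot V_{[1,t]}(g)$, with $\Phi_0=0$. Its *section* at $c$ is

$$S_t(c)=\{h\in H:\ c\pm h\in\Delta,\ \ \Phi_t(c+h)+\Phi_t(c-h)-2\Phi_t(c)\le\theta\}.$$

For $c$ in the relative interior of $\Delta$, this is a symmetric convex body. A cell is a set $z+Q$, where $Q$ is a symmetric polytope. After each round $t=0,1,\dots,T-1$, we update the cells in two steps.

1. Retire every live cell $z+Q$ with $Q\not\subset S_t(z)$.
2. While some $z\in\Delta^\varepsilon$ lies in no live cell, create a cell there. To do so, choose $h_1,\dots,h_k\in S_t(z)$ maximizing $|\det(h_1,\dots,h_k)|$ and let $Q=\lambda\operatorname{conv}\{\pm h_i\}$. Assign the $2k$ vertices $z\pm\lambda h_i$ as costs to unused slots.

If the slots run out, we stop creating cells. By Cramer's rule, every point of $S_t(z)$ has coordinates in $[-1,1]$ in the basis $(h_i)$. So a cell created after round $t$ satisfies

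$$Q\subset\lambda S_t(z)\subset kQ. \tag{4}$$

### A Theoretical Justification

The first step shows that competition among the selectors keeps the sections from growing back.

**Proposition 4.** *If $C_0$ is large enough in terms of $m$ and $C_1$, then with probability at least $1-1/T$ the following hold for all time intervals $I$, experts $e$ and costs $c$.*

*(a) $\|V_I(e)-\sum_{t\in I}v_t(e)\|_\infty\le\rho$. In particular, $V_I(e)\in[0,2T]^m$.*

*(b) $c\cdot V_I([c])\le c\cdot V_I(e)+3\rho$.*

*(c) If slot $j$ has cost $c_j$ throughout $I$, then $\sum_{t\in I}c_j\cdot(\ell_t(u_t^j)-\ell_t(w))\le\rho$ for all $w\in\mathcal W$.*

*(d) $S_t(c)\subset2S_s(c)$ whenever $s\le t$.*

Call this event $\mathcal E$. The second step concerns a single convex function. Nearby sections are comparable, and few sections can be small.

**Proposition 5.** *Fix $t$ and write $S=S_t$.*

*(a) If $c\in z+\frac12S(z)$, then $\frac14S(z)\subset S(c)\subset2S(z)$.*

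*(b) On $\mathcal E$, $\displaystyle\int_{\Delta^{\varepsilon/2}}\frac{dc}{\operatorname{vol}S(c)}\le C\varepsilon^{-k/2}$.*

The third step counts all cells ever created, including the retired ones.

**Proposition 6.** *On $\mathcal E$, at most $C\varepsilon^{-k/2}$ cells are created, and each cost lies in at most $C\ln(1/\varepsilon)$ of them. The constant does not depend on $C_0$ or $C_1$.*

We can therefore fix $C_1$ so that the slots never run out on $\mathcal E$, and then fix $C_0$.

**Theorem 3.** *Under (3), the algorithm keeps $O(\varepsilon^{-(m-1)/2})$ models and makes at most $K$ queries per round. Against every adversary, with probability at least $1-1/T$, it has $\sup_cR_T(c)\le C\varepsilon T\ln(1/\varepsilon)$. Consequently, for all $K\ge1$, $T\ge2$ and $d$, some learner with $K$ queries per round achieves*

$$\mathbb E\sup_{c\in\Delta}R_T(c)\le C(\ln T)^{3/2}\Big(\sqrt T+T^{\frac{m+1}{m+3}}K^{-\frac2{m+3}}\Big).$$

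**Remark:** The selectors and cells use only loss values. They need $O(\varepsilon^{-2k})$ stored numbers, and for fixed $m$ their work per round is polynomial in $1/\varepsilon$. Neither depends on $d$. This overhead is absent from Algorithm 1.

## Lower Bounds

The lower bounds apply to all learners in our protocol, including randomized learners and those that keep no pool of models. The set $\mathcal W$ is the unit ball unless stated otherwise.

**Theorem 4.** *Let $d\ge CT$. For every learner with at most $K$ queries per round, there are a loss sequence and a cost $c$ with*

$$\mathbb E\,R_T(c)\ge\frac1C\Big(\sqrt T+T^{\frac{m+1}{m+3}}K^{-\frac2{m+3}}\Big).$$

**Remark:** Theorems 3 and 4 determine the minimax regret up to a factor $(\ln T)^{3/2}$, for every $K$ and every fixed $m$. The second term is forced by repeating a single loss. Thus letting the adversary change the losses adds only the usual $\sqrt T$ term and logarithmic factors.

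A learner *uses $\beta$ bits* if its rule $w_t(\cdot)$ is determined by $t$, a random string independent of the data, and a $\beta$-bit state. The state may be computed from the past in any way, with any number of queries.

**Theorem 5.** *(a) Let $d\ge2m$ and $0<\varepsilon\le1/2$. If a learner has $\mathbb E R_T(c)\le\varepsilon T/16$ for every cost and every loss sequence, then it uses at least $d\,\varepsilon^{-(m-1)/2}/C$ bits.*

*(b) Consider two classes with the unscaled hinge loss, $\|x\|\le1$, $\|w\|\le4$ and $d\ge2$. Let $K\ge1$ be an integer. If a learner has $\mathbb ER_T(c)\le T/(384K^2)$ for every cost and every i.i.d. stream, then it uses at least $K\min\{d-1,K^2\}/6$ bits.*

**Remark:** By part (a), the models in Theorems 1 and 3 cannot be compressed into substantially fewer. By part (b), this remains true for $d\le K^2$ in the very setting for which OMCSL was analyzed.

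## Conclusion

Being ready for every cost on a data stream takes the square root of the number of learners used by a grid. We have given algorithms that attain this on adversarial streams, determined the trade-off between regret and gradient evaluations, and proved matching memory bounds. It remains open whether the logarithmic factors can be removed, and whether the bookkeeping for $m\ge3$ can be made linear in the number of models. AUROC and AUPRC are not functions of class-wise losses, and our results do not cover them.

## Appendix A: Proofs for Two Classes

**Proof of Proposition 1.** Some $c_*\in[0,1]$ is at distance at least $1/(2K)$ from all the fixed costs. Put $\alpha=1/(4K)$ and use in every round the loss

$$\ell(w;c)=\tfrac12+\tfrac14\big((c-c_*)w_1-\alpha w_2\big).$$

It is affine in $c$, so it comes from an admissible pair $\ell^\pm$. OGD at a grid cost $c$ stays on the ray through $(c_*-c,\alpha)$. Since $|c-c_*|\ge2\alpha$, all its iterates have $w_2\le1/2$. At cost $c_*$, every convex combination of iterates thus loses at least $\alpha/8$ per round to the model $(0,1)$. ∎

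**Proof of Proposition 2.** The loss of selector $a$ in round $t$ is exactly $r_t^a(a)$. Apply (1) with $D_0^2=2$ and $\|g_t\|^2\le3$. On every interval, the selector has regret at most $\sqrt{6T}$ against $\Pi$. Its regret against each of its three options is therefore at most $\sqrt{6T}+1\le\rho$.

While $J$ is a cell, $a$ and $b$ are neighbors, which gives the two displayed inequalities. Since the functions $r_t^a,r_t^b$ are affine,

$$|J|\,Z_J=\sum\big(r_t^a(b)-r_t^b(b)\big)+\sum\big(r_t^b(a)-r_t^a(a)\big), \tag{5}$$

and this is at least $-2\rho$. Finally, each selector has regret at most $\rho$ against its base model. By (1), the base model has regret at most $2\sqrt T=\rho/2$ on every interval. ∎

**Proof of Theorem 1.** *Number of nodes.* In round $t$, the increments of the counters sum to $\delta_t^0-\delta_t^1\le2$. So the final counters of all cells ever created sum to at most $2T$.

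A split cell $J$ has $Z_J\ge T/K+8\rho/|J|$. By Proposition 2, each of its children has counter at least $-4\rho/|J|$. Hence a split cell and its unsplit children together contribute at least $T/K$.

The remaining cells are unsplit initial cells. They contribute at least $-2\rho K^2\ge-8T$ in total. With $n$ splits we get $nT/K\le10T$, so $n\le10K$.

*Regret.* Fix $c$ and $w$. Let $J$, with ends $a<b$, be a cell that serves $c$, and write $c=(1-\mu)a+\mu b$. The splitting rule ensures $Z_J\le T/K+8\rho/|J|+2$. Summing over the life of $J$, equation (5) and Proposition 2 give

$$\sum\big(r_t^a(b)-r_t^b(b)\big)\le|J|Z_J+\rho\le|J|(T/K+2)+9\rho .$$

Therefore

$$\begin{aligned}\sum\ell_t(w_t(c);c)&\le(1-\mu)\sum r_t^a(a)+\mu\sum r_t^a(b)\\&\le(1-\mu)\sum r_t^a(a)+\mu\sum r_t^b(b)+|J|(T/K+2)+9\rho\\&\le\sum\ell_t(w;c)+|J|(T/K+2)+10.5\rho .\end{aligned}$$

The cells that serve $c$ have lengths $1/K,1/(2K),\dots$, which sum to at most $2/K$. A split requires $2T\ge8\rho/|J|$, that is, $|J|\ge16/\sqrt T$. So at most $\log_2T$ cells serve $c$. The regret is at most $2T/K^2+4+42\sqrt T\log_2T$, which implies the stated bound.

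The resource bounds hold because a tridiagonal system can be solved in linear time. ∎

## Appendix B: Proofs for the F-measure

**Proof of Proposition 3.** The vectors $U(c)=\sum_t(\ell_t(w_t(c))-\ell_t(w))$ form a finite set, and

$$\max_{c\in\Delta}\min_{c'}c\cdot U(c')\le\sup_cc\cdot U(c)\le R.$$

By the minimax theorem, some mixture of these vectors has every coordinate at most $R$. ∎

**Proof of Theorem 2.** Let $L$ be the expected normalized hinge loss at cost $c_*$, with minimizer $w_*\in\mathcal W$. The variable $\ell_t(w_t(c_*);c_*)-\ell_t(w_*;c_*)$ lies in $[-1,1]$ and has conditional mean $L(w_t(c_*))-L(w_*)$. By the inequalities of Azuma–Hoeffding and Jensen, with probability at least $1-\delta$, the average $\bar w$ of the models $w_t(c_*)$ satisfies

$$L(\bar w)-L(w_*)\le\frac{R_T(c_*)+\sqrt{2T\ln(1/\delta)}}T .$$

By Theorem 1, the excess unscaled hinge risk of $\bar w$ over all measurable scores is at most the bracket in the theorem.

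Given $x$, put $a=c_*\Pr(y=1\mid x)$ and $b=(1-c_*)\Pr(y=-1\mid x)$. The conditional hinge risk $a(1-f)_++b(1+f)_+$ has minimum $2\min\{a,b\}$. It is at least $a+b$ when the sign of $f$ gives the worse decision, whose excess cost is $|a-b|$. So the bracket also bounds the excess cost-sensitive error.

A classifier with false negative probability $e_1$ and false positive probability $e_2$ has $F=2(P_1-e_1)/(2P_1-e_1+e_2)$. Hence

$$(F_*-F)(2P_1-e_1+e_2)=2\big[c_*e_1+(1-c_*)e_2-P_1(1-F_*)\big].$$

The left side is nonnegative and has infimum $0$ over classifiers. The right side is therefore twice the excess cost-sensitive error. The inequality $2P_1-e_1+e_2\ge P_1$ finishes the proof. ∎

## Appendix C: Proofs for Many Classes

We use three published inequalities.

- **Pinelis (1994, Theorem 3.4, in Bernstein form).** Suppose a Euclidean martingale starts at $0$, has increments of norm at most $b$, and has conditional second moments summing to at most $\sigma^2$. Then its norm ever reaches $r$ with probability at most $2\exp\big(-r^2/(2\sigma^2+2br/3)\big)$.
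- **Mahler (1939).** A symmetric convex body $S\subset\mathbb R^k$ and its polar satisfy $\operatorname{vol}S\cdot\operatorname{vol}S^\circ\ge4^k/(k!)^2$.
- **Rogers and Shephard (1957).** A convex body $E\subset\mathbb R^k$ satisfies $\operatorname{vol}(E-E)\le\binom{2k}k\operatorname{vol}E$.

Write $D_t(c,h)=\Phi_t(c+h)+\Phi_t(c-h)-2\Phi_t(c)$. This is convex in $h$ and vanishes at $h=0$, so $D_t(c,h/2)\le D_t(c,h)/2$.

Let $\tilde\Phi_t$ be $\Phi_t$ minus an affine function supporting it at $z$. Then $\tilde\Phi_t\ge0$ and $D_t(z,h)=\tilde\Phi_t(z+h)+\tilde\Phi_t(z-h)$. Hence

$$0\le\tilde\Phi_t\le\theta\quad\text{on } z+S_t(z). \tag{6}$$

**Proof of Proposition 4.** Let $g_t^j$ be the designated subgradient of $c_j\cdot\ell_t$ at $u_t^j$, or $0$ if slot $j$ is unassigned. Consider the martingales whose increments are the coordinates of $\hat v_t(e)-v_t(e)$, and those with increments

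$$\chi_t^j-1,\qquad(\chi_t^j-1)g_t^j,\qquad(\chi_t^j-1)\,g_t^j\cdot u_t^j .$$

Each increment has norm and conditional second moment at most $1/q$. Since $\varepsilon\ge T^{-1/2}$, there are at most $CT^{k/2}$ such martingales.

Put $r=C\sqrt{T\ln T/q}$. From $1/q\le1+M/K$ and (3), we get $r\le C\rho/C_0$, which is at most $T$ for large $C_0$. By Pinelis's inequality and a union bound, with probability at least $1-1/T$ all these martingales stay below $r$ in norm. We work on this event and take $C_0$ large enough that each bound $Cr$ below is at most $\rho$.

*(a)* The sum of the increments over an interval is at most $2r$ in absolute value.

*(b)* Fix $g\in\mathcal G$. Put $x_t(e)=g\cdot\hat v_t(e)\in[0,1/q]$ and $P_t=P_t(g,\cdot)$. Conditioning on the first step of the chain gives $\sum_eP_t(e)x_t(e)=x_t(g)$. The inequality $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ then gives

$$\ln\frac{P_{t+1}(e)}{P_t(e)}\ge\eta\big(x_t(g)-x_t(e)\big)-\frac{\eta^2}{2q}x_t(g)-\frac2T .$$

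Sum over $I$, using $1/(T|\mathcal X|)\le P_t(e)\le1$ and $\sum_tx_t(g)\le2T$. We obtain

$$g\cdot\big(V_I(g)-V_I(e)\big)\le\frac{\ln(T|\mathcal X|)+2}\eta+\frac{\eta T}q\le Cr\le\rho .$$

Take $g=[c]$. Replacing the weight vector $g$ by $c$ changes the left side by at most $2T\varepsilon=2\rho$.

*(c)* We have $\sum_t\|\chi_t^jg_t^j\|^2\le q^{-1}\sum_t\chi_t^j\le2T/q$. By (1), $\sum_{t\in I}\chi_t^jg_t^j\cdot(u_t^j-w)\le3\sqrt{T/q}$. Dropping the factors $\chi_t^j$ changes this sum by at most $4r$, uniformly in $w$. Convexity gives the claim.

*(d)* Let $I=(s,t]$ and $\Psi(c)=-\min_{g\in\mathcal G}c\cdot V_I(g)$, a convex function. Then

$$\Phi_s+\Psi-6\rho\le\Phi_t\le\Phi_s+\Psi .$$

The right inequality holds because a minimum of sums is at least the sum of the minima. For the left one, take $g=[c]$ in the definition of $\Phi_t(c)$ and apply (b) on $[1,s]$ and on $I$.

Second differences of $\Psi$ are nonnegative, so $D_s\le D_t+12\rho=D_t+\theta$. If $h\in S_t(c)$, then $D_s(c,h)\le2\theta$, and so $h/2\in S_s(c)$. ∎

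**Proof of Proposition 5.** We omit the index $t$.

*(a)* If $h\in\frac12S(z)$, then $c$ and $c\pm h$ lie in $z+S(z)$. By (6), $D(c,h)\le2\theta$, so $h/2\in S(c)$.

Conversely, let $h\in S(c)$. The points $z\pm h/2$ are the midpoints of $c\pm h$ and $2z-c$, so they lie in $\Delta$. Convexity gives

$$D(z,h/2)\le\tfrac12D(c,h)+D(z,c-z)\le\theta/2+\theta/2 .$$

Hence $h/2\in S(z)$.

*(b)* Put $\phi=\Phi/T$ and $\tau=\theta/T=12\varepsilon$. By Proposition 4(a), $\phi$ is $2\sqrt m$-Lipschitz. For $c\in\Delta^{\varepsilon/2}$, define the set of approximate subgradients

$$\partial(c)=\{\xi\in H:\ \phi(c')\ge\phi(c)+\xi\cdot(c'-c)-\tau\ \text{ for all }c'\in\Delta\}.$$

Taking $c'=c+\frac\varepsilon2\,\xi/\|\xi\|$ shows that $\|\xi\|\le2\sqrt m+24$ on $\partial(c)$.

We first bound $\int\operatorname{vol}\partial(c)\,dc$ from above. This integral is the $2k$-dimensional volume of the set of pairs $(c,\xi)$ with $c\in\Delta^{\varepsilon/2}$ and $\xi\in\partial(c)$. For two such pairs, adding the defining inequalities gives $(\xi-\xi')\cdot(c-c')\ge-2\tau$. If $c+\xi=c'+\xi'$, this says $\|c-c'\|^2\le2\tau$. The map $(c,\xi)\mapsto(c,c+\xi)$ preserves volume, and $c+\xi$ ranges over a bounded set. By Fubini's theorem,

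$$\int_{\Delta^{\varepsilon/2}}\operatorname{vol}\partial(c)\,dc\le C\tau^{k/2}. \tag{7}$$

We next bound $\operatorname{vol}\partial(c)$ from below. Let $\xi_0\in H$ be a subgradient of $\phi$ at $c$, and put

$$B(h)=\phi(c+h)-\phi(c)-\xi_0\cdot h\ge0,\qquad E=\{h\in H:\ c+h\in\Delta,\ B(h)\le\tau/2\}.$$

The set $E$ is a convex body with $0$ in its interior, and $E\cap(-E)\subset S(c)$. Taking polars in $H$ gives

$$S(c)^\circ\subset\operatorname{conv}\big(E^\circ\cup(-E^\circ)\big)\subset E^\circ-E^\circ.$$

We claim that $\xi_0+\frac\tau2E^\circ\subset\partial(c)$. Let $\zeta\in\frac\tau2E^\circ$ and $c+h\in\Delta$. If $h\in E$, then $\zeta\cdot h\le\tau/2$. Otherwise $\frac\tau{2B(h)}h\in E$ by convexity, so $\zeta\cdot h\le B(h)$. In both cases $\zeta\cdot h\le B(h)+\tau$, which proves the claim.

The Rogers–Shephard and Mahler inequalities now give

$$\operatorname{vol}\partial(c)\ge(\tau/2)^k\operatorname{vol}E^\circ\ge\frac{\tau^k}{C\operatorname{vol}S(c)} .$$

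Combining this with (7) proves (b). ∎

**Proof of Proposition 6.** Put $\gamma=1/(17k)$, and call $z+\gamma Q$ the *core* of the cell $z+Q$. Consider cells $z_1+Q_1$ and $z_2+Q_2$, created in this order, after rounds $s_1\le s_2$.

*Step 1. If the cells meet, then $Q_2\subset16kQ_1$.*

Let $c$ be a common point. By (4), Proposition 5(a) and Proposition 4(d),

$$Q_2\subset\lambda S_{s_2}(z_2)\subset4\lambda S_{s_2}(c)\subset8\lambda S_{s_1}(c)\subset16\lambda S_{s_1}(z_1)\subset16kQ_1 .$$

*Step 2. If the cores meet, then $\operatorname{vol}Q_2\le\frac12\operatorname{vol}Q_1$.*

By Step 1, $z_2-z_1\in\gamma(1+16k)Q_1\subset Q_1$. The point $z_2$ lay in no live cell when its cell was created. So the first cell was retired after some round $t$ with $s_1<t\le s_2$, which means $Q_1\not\subset S_t(z_1)$.

It follows that $4Q_1\not\subset S_t(z_2)$. Otherwise $z_1\in z_2+\frac14S_t(z_2)$, and Proposition 5(a) would give $Q_1\subset\frac14S_t(z_2)\subset S_t(z_1)$.

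Put $U=4S_{s_1}(z_1)$. Then $S_t(z_2)\subset2S_{s_1}(z_2)\subset U$ and $4Q_1\subset\lambda U$. Thus $S_t(z_2)$ is a symmetric convex subset of $U$ that does not contain $\lambda U$. By separation, it lies in a slab $\{|\xi\cdot h|\le\lambda b\}$, where $\xi$ is a unit vector and $b=\max_{h\in U}\xi\cdot h$.

By Brunn's theorem and symmetry, the largest slice of $U$ orthogonal to $\xi$ is the central one. Let $a_0$ be its $(k-1)$-dimensional volume. Then $\operatorname{vol}S_t(z_2)\le2\lambda ba_0$. Also $\operatorname{vol}U\ge2ba_0/k$, because $U$ contains two cones of height $b$ over that slice. Hence $\operatorname{vol}S_t(z_2)\le k\lambda\operatorname{vol}U$.

Finally, $Q_2\subset\lambda S_{s_2}(z_2)\subset2\lambda S_t(z_2)$ and $\lambda U\subset4kQ_1$. Therefore

$$\operatorname{vol}Q_2\le2^k\,k\lambda\operatorname{vol}(\lambda U)\le k\lambda(8k)^k\operatorname{vol}Q_1=\tfrac12\operatorname{vol}Q_1 .$$

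*Step 3. The total number of cells.*

Every cell lies in $\Delta^{\varepsilon/2}$, since each of its points is the midpoint of its center and a point of $\Delta$. Fix a point $c$ that lies in some core. By Step 2, the volumes of the cells whose cores contain $c$ at least halve from each cell to the next. If the last of them is $z+Q$, created after round $s$, then

$$Q\supset\tfrac\lambda kS_s(z)\supset\tfrac\lambda{2k}S_s(c)\supset\tfrac\lambda{4k}S_T(c).$$

So, for every $c\in\Delta^{\varepsilon/2}$,

$$\sum_{\text{cells }z+Q}\frac{\mathbb I(c\in z+\gamma Q)}{\operatorname{vol}Q}\le\frac C{\operatorname{vol}S_T(c)} .$$

Integrate over $c$. Each cell contributes $\gamma^k$ on the left, and Proposition 5(b) bounds the right side by $C\varepsilon^{-k/2}$.

*Step 4. The cells that contain a given cost.*

Fix $c$ and a number $v>0$, and consider the cells that contain $c$ and have volume in $(v/2,v]$. By Step 2, their cores are disjoint. By Step 1, they all lie in $c+32kQ_1$, where $Q_1$ belongs to the earliest of them. So there are at most $2(32k/\gamma)^k$ such cells.

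By Proposition 4(a), $D_t(z,h)\le4T\|h\|_1$. Hence every section at a point of $\Delta^\varepsilon$ contains $\{h\in H:\|h\|_1\le\varepsilon\}$. By (4), all cell volumes lie between $\varepsilon^k/C$ and $C$. They fall into at most $C\ln(1/\varepsilon)$ dyadic ranges. ∎

**Proof of Theorem 3.** Work on $\mathcal E$, so that the live cells always cover $\Delta^\varepsilon$. Fix $c\in\Delta^\varepsilon$ and $w\in\mathcal W$.

We divide time into stages. Starting with $s=0$, choose a cell $z+Q$ that contains $c$ and is live after the update that follows round $s$. Let $t$ be the round after which it is retired, or $T$ if it never is. The stage is $(s,t]$, and the next stage starts from $t$. Different stages use different cells, so by Proposition 6 there are at most $C\ln(1/\varepsilon)$ stages.

Within a stage, write $c=\sum_j\mu_jc_j$ as a convex combination of the vertices of the cell. Their slots are assigned throughout the stage. Define

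$$\Gamma_n=\sum_j\mu_j\Phi_n(c_j)-\Phi_n(c).$$

Convexity gives $\Gamma_s\ge0$. The cell is live after update $t-1$, so $Q\subset S_{t-1}(z)$, and (6) gives $\Gamma_{t-1}\le\theta$.

Put $G_I(c')=c'\cdot V_I([c'])$. By Proposition 4(b), $-\Phi_n\le G_{[1,n]}\le-\Phi_n+3\rho$. For $I=(s,t-1]$, subtracting the bounds at $n=t-1$ and $n=s$ gives

$$G_I(c)-\sum_j\mu_jG_I(c_j)\le\Gamma_{t-1}-\Gamma_s+6\rho\le18\rho .$$

Parts (b), (a) and (c) of Proposition 4 give

$$G_I(c_j)\le c_j\cdot V_I(j)+3\rho\le\sum_{n\in I}c_j\cdot\ell_n(w)+5\rho .$$

By Jensen's inequality and part (a), $\sum_{n\in I}c\cdot\ell_n(w_n(c))\le G_I(c)+\rho$. Adding $1$ for round $t$, the regret against $w$ during the stage is at most $24\rho+1$. Summing over stages proves the bound on $\Delta^\varepsilon$. Any other cost is moved by at most $2m\varepsilon$ in $\ell_1$, which adds at most $2m\varepsilon T$.

For the last claim, take $\varepsilon$ equal to the left side of (3). If it exceeds $1/(2m)$, the trivial bound $R_T\le T$ suffices. Otherwise the complement of $\mathcal E$ contributes at most $1$ to the expectation. Since $k+4=m+3$ and $2/(k+4)\le1/2$, the claim follows. ∎

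## Appendix D: Proofs of the Lower Bounds

We first show how to hide many independent problems at different costs. Let $0<\varepsilon\le1/2$. Take a maximal set $c_1,\dots,c_M\in\Delta$ with pairwise Euclidean distances at least $\sqrt{8\varepsilon}$. Comparing volumes gives $M\ge\varepsilon^{-k/2}/C$.

Write $w=(s,v)\in\mathbb R^m\times\mathbb R^n$. Let $h_1,\dots,h_M$ be convex $1$-Lipschitz functions of $v$ that vanish at $0$. Suppose there are points $v^j$ with

$$\|v^j\|^2\le\tfrac12,\qquad h_j(v^j)=-\varepsilon,\qquad h_{j'}(v^j)\le\varepsilon\ \text{ for all }j'.$$

Use in every round the losses

$$\ell^i(s,v)=\frac12+\frac{f(s,v)-s_i}8,\qquad f(s,v)=\max_j\Big[c_j\cdot s-\frac{\|c_j\|^2}4+h_j(v)\Big].$$

On the unit ball they are convex and $1$-Lipschitz, with values in $[0,1]$.

At every point, $f(s,v)-c_j\cdot s\ge-\|c_j\|^2/4+h_j(v)$. At the point $(c_j/2,v^j)$, the $j'$-th term of $f-c_j\cdot s$ equals

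$$-\frac{\|c_j\|^2}4-\frac{\|c_{j'}-c_j\|^2}4+h_{j'}(v^j)\le-\frac{\|c_j\|^2}4-\varepsilon .$$

Consequently,

$$c_j\cdot\ell(s,v)-\min_{w\in\mathcal W}c_j\cdot\ell(w)\ge\max\Big\{0,\ \frac{h_j(v)+\varepsilon}8\Big\}. \tag{8}$$

**Proof of Theorem 4.** For the first term, let all $m$ losses equal $(1+\xi_tw_1)/2$, with independent uniform signs $\xi_t$. The expected regret is $\frac12\mathbb E|\sum_t\xi_t|\ge\sqrt T/C$. It remains to prove the second term when it is the larger one, that is, when $(KT)^{-2/(k+4)}\ge T^{-1/2}$.

Let $n=\lfloor1/(2\varepsilon^2)\rfloor$ and draw independent uniform signs $\sigma_{ji}$, for $j\le M$ and $i\le n$. Take $h_j(v)=\max_i\sigma_{ji}v_i$ and $v^j=-\varepsilon\sigma_j$. Choose $\varepsilon=(KT)^{-2/(k+4)}/C$, with $C$ large enough that $Mn\ge4KT$. The construction needs $m+n\le CT$ coordinates, and any others are ignored.

A query $(s,v)$ is answered as follows. Order the triples $(j,i,b)$, with $b=\pm1$, by decreasing value of $c_j\cdot s-\|c_j\|^2/4+bv_i$, breaking ties in a fixed way. Scan them in this order, revealing $\sigma_{ji}$ at each one, until $b=\sigma_{ji}$. That triple is an affine piece attaining $f(s,v)$, and it supplies the values and the designated subgradients.

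Given the learner's randomness and the revealed signs, the other signs remain independent and uniform. Each newly revealed sign ends the scan with probability $1/2$. So at most $2KT$ signs are revealed in expectation over the whole run. The expected number of fully revealed rows $\sigma_j$ is at most $2KT/n\le M/2$.

Suppose row $j$ has an unrevealed sign before round $t$. Then the model $(s,v)=w_t(c_j)$ has $h_j(v)\ge0$ with conditional probability at least $1/2$. By (8),

$$\frac1M\sum_j\mathbb E\,R_T(c_j)\ge T\cdot\frac12\cdot\frac12\cdot\frac\varepsilon8 .$$

Some $j$ and some choice of the signs attain this bound. ∎

**Proof of Theorem 5.** We use the standard maximal inequality. If $\sigma$ is a vector of independent uniform signs and $\mathcal Y$ is a fixed set of at most $2^\beta$ vectors of squared norm at most $N$, then

$$\mathbb E\max_{y\in\mathcal Y}\sigma\cdot y\le\sqrt{2N\beta\ln2}. \tag{9}$$

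We apply it conditionally on the learner's random string.

*(a)* Take $n=d-m$, independent uniform sign vectors $\sigma_j$, and

$$h_j(v)=2\varepsilon\,\sigma_j\cdot v/\sqrt n,\qquad v^j=-\sigma_j/(2\sqrt n).$$

Let $v_{t,j}$ be the second component of $w_t(c_j)$. By (8) and the assumed regret bound, some round $t$ has $\frac1M\sum_j\mathbb E\,h_j(v_{t,j})\le-\varepsilon/2$. Equivalently,

$$\mathbb E\sum_j\sigma_j\cdot(-v_{t,j})\ge M\sqrt n/4 .$$

The concatenation of the vectors $-v_{t,j}$ has squared norm at most $M$ and takes at most $2^\beta$ values. By (9), $\beta\ge Mn/(32\ln2)$. Since $n\ge d/2$, the claim follows.

*(b)* Let $n=\min\{d-1,K^2\}$, and let $e_0,\dots,e_n$ be coordinate vectors. Draw independent uniform bits $b_{ij}\in\{0,1\}$, for $i\le n$ and $j\le K$. Put

$$a_{ij}=2+\frac{2j-1+b_{ij}}{2K}\in(2,3].$$

These numbers strictly increase with $j$.

To generate an example, draw $i$, $j$ and the label uniformly and independently. A negative example has $x=(e_0+e_i)/3$. A positive example has $x=(e_0+e_i)/a_{ij}$ with probability $a_{ij}/3$, and $x=0$ otherwise. With $z_i=w_0+w_i$, the hinge risk at cost $c$ is, up to an additive constant,

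$$\frac1{6n}\sum_{i=1}^n\psi_i(z_i),\qquad\psi_i(z)=\frac cK\sum_{j=1}^K(a_{ij}-z)_++(1-c)(3+z)_+ .$$

Define $c_j\ge1/2$ by $1-c_j=c_j(K-j+\frac12)/K$. At this cost, the convex function $\psi_i$ has one-sided derivatives $\mp c_j/(2K)$ at $a_{ij}$. Hence $\psi_i(z)-\psi_i(a_{ij})\ge|z-a_{ij}|/(4K)$.

The model with $w_0=2+(2j-1)/(2K)$ and $w_i=b_{ij}/(2K)$ has $z_i=a_{ij}$ for all $i$. It is feasible, because its squared norm is at most $9+n/(4K^2)\le16$.

From $w_t(c_j)$, guess $b_{ij}$ by rounding $z_i$ to the nearer of the two possible values of $a_{ij}$. A wrong guess implies $|z_i-a_{ij}|\ge1/(4K)$. So the excess risk of $w_t(c_j)$ is at least $1/(96K^2)$ times its fraction of wrong guesses.

The expected regret is at least the sum of the expected excess risks. Therefore, in some round $t$, at most a quarter of the $nK$ guesses are wrong in expectation. Written as sign vectors, the guesses and the bits have expected inner product at least $nK/2$. By (9), $\beta\ge nK/(8\ln2)\ge nK/6$. ∎
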